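# Experimental Design for Semiparametric Bandits with Adversarial Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-armed semiparametric bandit, an adversary adds a common shift to otherwise linear rewards. We let the adversary apply an unknown increasing function instead, chosen anew in every round, with slopes bounded above and below. Orthogonalized regression can then rank the best arm last. We show that the $\sqrt d$ rate nevertheless survives. For smooth functions, our algorithm has regret $\tilde O(\sqrt{dT\log K})$ plus an additive term $\tilde O(d^{3/2+o(1)}\log K)$. Without smoothness, the regret is $\tilde O(d^{1/2+o(1)}\sqrt{T\log K})$, and a variant attains $\tilde O(d\sqrt T)$ for any number of arms. We also obtain gap-dependent regret, PAC and best-arm identification guarantees. The main tool is an adaptive design that estimates all $K$ arms, up to one common increasing function, with a sample size almost linear in $d$.

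## 1 Introduction

In a linear bandit, arm $a\in[K]$ has a feature $x_a\in\mathbb R^d$ and mean reward $x_a^\top\theta^\star$. The semiparametric model adds an adversarial baseline:
$$r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t .$$
Kim, Kim and Oh (2025) constructed an experimental design for this model. They proved that, with probability $1-\delta$,
$$\mathrm{Reg}(T)\lesssim \sqrt{dT\log(K/\delta)}+\sqrt{dT}\log T+d^{3/2}\log(dKT/\delta)\log(T/d).\tag{1}$$
Their algorithm also has gap-dependent regret, *probably approximately correct* (PAC) and *best arm identification* (BAI) guarantees.

These results need the disturbance to be exactly additive. Many disturbances preserve the order of the arms without being additive. A season can multiply every effect, a user's propensity can enter inside a logistic function, and each rater can use a personal, nonlinear scale. All three are cases of
$$r_t=f_t(x_{a_t}^\top\theta^\star)+\eta_t,\tag{2}$$
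where $f_t$ is increasing, unknown and adversarial. Centering the features cancels a shift, but it does not cancel $f_t$. This raises two questions.

- *Can a design extrapolate to unplayed arms when the reward scale is unknown and keeps changing?*
- *Can it do so at the $\sqrt d$ rate of (1)?*

We answer both positively. For nonsmooth $f_t$, the second answer holds up to a factor $d^{o(1)}$.

### 1.1 Our Contributions

In this summary, the bounds on the slopes, the curvature and the rewards are constants.

1. **The rate (1) for smooth adversarial links.** The leading term of our regret bound is $\sqrt{dT\log(K\log T/\delta)}$. The additive term is $\tilde O(d^{3/2+o(1)}\log K)$, and it vanishes for affine links (Theorem 7).
2. **Nearly the same rate without smoothness.** For arbitrary bi-Lipschitz links, the regret is $\tilde O(d^{1/2+o(1)}\sqrt{T\log K})$ (Theorem 7). A second design gives the minimax rate $\tilde O(d\sqrt T)$ for unrestricted $K$ (Theorem 10).
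3. **Gap-dependent, PAC and BAI guarantees.** These hold for the same algorithm, on the same event (Theorems 8 and 9).
4. **Uniform estimation up to a link.** Theorem 5 plays the role in model (2) that the G-optimal design plays in the linear model.

### 1.2 Related Work

**Additive Shifts.** The semiparametric model was developed by Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019). The closest work is Kim, Kim and Oh (2025). We use their elimination scheme and, in late phases, their design. Kim (2026) obtains nearly instance-optimal BAI, and Zierahn et al. (2026) study BAI for unstructured arms with shifting means. All of these assume an additive disturbance. For ordinary linear bandits, Wang (2026) shows that elimination attains $O(d\sqrt T)$ expected regret with no logarithm.

**Nonlinear Links.** Generalized linear bandits have a known, fixed link (Filippi et al., 2010). For smooth links, Li et al. (2017) obtain $\tilde O(\sqrt{dT\log K})$. Single-index bandits have a fixed unknown link and have been studied with random contexts (Kang et al., 2025; Dey et al., 2026). Lattimore (2021) allows adversarial ridge functions, but needs convex losses and a convex action set. Treating (2) as a misspecified linear model leaves a term linear in $T$ (Lattimore et al., 2020). For (2) on a general arm set, we know of no earlier $\sqrt T$ bound better than the $\sqrt{KT}$ obtained by ignoring the features.

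**Origins of the Tools.** Our design adapts several known ideas.

- The matched-pair updates are analysed like the Isotron (Kalai and Sastry, 2009) and the second-order Perceptron (Cesa-Bianchi et al., 2005).
- Nearly tied points are used with noiseless feedback by Kane et al. (2017) and Gollapudi et al. (2021).
- The threshold moments of Section 3 come from inverse regression and cumulative slicing (Li, 1991; Zhu et al., 2010).
- We estimate them by randomized multilevel Monte Carlo (Rhee and Glynn, 2015; Giles and Haji-Ali, 2019), and divide the budget by Levin's work-investment strategy (see Goldreich, 2014).
- We also use boosting (Freund and Schapire, 1997) and robust means within a design (Bubeck et al., 2013; Camilleri et al., 2021).

### 1.3 Notations

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The symbol $\tilde O$ also hides logarithms of $d$, $T$ and $1/\delta$, but not of $K$. We write $c\pm\gamma$ for the interval $[c-\gamma,c+\gamma]$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$.

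A design $\pi$ is a distribution on arms. It has feature mean $\bar x$, covariance $\Sigma$ and whitened features $\xi_a=(\Sigma^+)^{1/2}(x_a-\bar x)$, where $\Sigma^+$ is the pseudoinverse. Thus $\mathbb E_\pi\xi=0$ and $\mathbb E_\pi\xi\xi^\top\preceq I$.

## 2 Preliminaries

### 2.1 Problem Setup: Adversarial Links

There are $K\ge2$ arms with known features, and $|x_a^\top\theta^\star|\le1$ for all $a$. A *link* is a function $f:\mathbb R\to\mathbb R$ such that
$$u-u'\le f(u)-f(u')\le\kappa(u-u')\qquad\text{for all }u\ge u' .$$
The lower slope 1 is a normalization of the rewards. An average of links is a link. The history $\mathcal H_{t-1}$ contains all earlier observations and all earlier random choices of the learner.

**Assumption 1.** In round $t$, the environment chooses an $\mathcal H_{t-1}$-measurable link $f_t$. Given $\mathcal H_{t-1}$ and the learner's random choice in round $t$, the reward has mean $f_t(x_{a_t}^\top\theta^\star)$ and second moment at most $\sigma^2$. The derivative of $f_t$ is $\beta$-Lipschitz, where $\beta=\infty$ means that no smoothness is assumed. The learner knows $\kappa\ge1$, $\sigma\ge1$ and $\beta\in[0,\infty]$.

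The model of Kim, Kim and Oh (2025) is the case $f_t(u)=u+\nu_t$, with $\kappa=1$, $\beta=0$ and $\sigma^2=5$. Logistic rewards with an adversarial intercept in $[-1,1]$ are also covered. After multiplying them by 10 and extending the link linearly outside $[-1,1]$, one has $\kappa=2.5$, $\beta=1$ and $\sigma=10$.

Let $a^\star$ be a best arm, and put $\Delta_a=(x_{a^\star}-x_a)^\top\theta^\star$ and $\Delta_\star=\min_{a\ne a^\star}\Delta_a$. As in (1), the regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{a_t}$. The mean reward lost is at most $\kappa\,\mathrm{Reg}(T)$.

### 2.2 Failure of Orthogonalized Regression

Take $d=100$ and the arms $0,e_1,\dots,e_{100}$ and $y=0.09\cdot\mathbf 1$. Let $\theta^\star$ have 60 coordinates equal to $0.1$ and 40 equal to $-0.1$. The best arm is $y$, with value $0.18$.

With reference arm $0$, the design of Kim, Kim and Oh (2025) is supported on $0,e_1,\dots,e_{100}$. Under the fixed link $f(u)=\min(u,3u)$, the regression converges to the vector $(f(\theta_i^\star))_i$. It therefore predicts $-0.54$ for $y$ and at least $-0.3$ for every other arm.

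### 2.3 Estimation up to a Link

Until Section 5, we fix a set $\mathcal A$ of arms whose values $x_a^\top\theta^\star$ lie in an interval of known length $R\le2$. Put $v_a=x_a^\top\theta^\star/R$, so that $|v_a-v_{a'}|\le1$. One *unit* of cost is $\sigma^2/R^2$ rounds. Every guarantee holds conditionally on the history at the start of the procedure.

**Definition.** A table $(\hat g_a)_{a\in\mathcal A}$ is *accurate* if some link $g$ satisfies $|\hat g_a-g(v_a)|\le1/8$ for all $a\in\mathcal A$.

Our aim is to compute an accurate table. We build it from two sampling routines.

**Lemma 1 (Sampling routines).**

(a) `Compare`$(a,a')$ costs $O(1)$ units. It returns $Y$ with $\mathbb EY^2\le4\kappa^2$ and $\mathbb EY=s(v_a-v_{a'})$ for some $s\in[1,\kappa]$.

(b) Let $U$ be a list of arms, possibly with repetitions, and let $\gamma\le1$ and $p\le1/2$. `Measure`$(U,\gamma,p)$ costs $O(|U|\gamma^{-2}\log(1/p))$ units and returns a number $\hat g_j$ for each entry $j$. There is a random link $g$, determined when the call ends, with the following property. Call $j$ *inaccurate* if $|\hat g_j-g(v_j)|>\gamma$. Then any $k$ entries fixed before the call are all inaccurate with probability at most $p^k$.

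The routines and the proof are in Appendix A. Different calls have different links, so their outputs are not on a common scale.

## 3 Experimental Design for Unknown Links

### 3.1 Key Quantity and Main Challenges

For a design $\pi$, let $\bar v=\mathbb E_\pi v$ and define the *threshold moment*
$$H(u)=\mathbb E_{j\sim\pi}\big[\xi_j\mathbf 1\{v_j>u\}\big].$$
Fix an arm $o_0$ in the support of $\pi$, and let $I=v_{o_0}\pm1$. With $\vartheta=\Sigma^{1/2}\theta^\star/R$, we have $\int_IH(u)\,du=\mathbb E_\pi[\xi v]=\vartheta$. Hence every arm in the support satisfies
$$v_a-\bar v=\xi_a^\top\vartheta=\int_I\xi_a^\top H(u)\,du.\tag{3}$$

The set $\{v>u\}$ is an upper set in the order of the arms, and no link changes that order. The measure $du$, however, is unknown to the learner. We therefore use (3) only to bound $|v_a-\bar v|$ from above, inside cells where $v$ has small variance. A second difficulty is that arms close to a threshold are expensive to classify.

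For a large absolute constant $C_0$, set
$$L=5+\Big\lceil\sqrt{\log d/\log(2\kappa)}\Big\rceil,\qquad \Gamma=\big\lceil C_0(6\kappa^2)^L\big\rceil,\qquad \Psi=\Gamma^{72}.$$
Then
$$\Psi=\exp\Big(O\big(\sqrt{\log d\,\log(2\kappa)}+\log(2\kappa)\big)\Big),$$
which is $d^{o(1)}$ whenever $\kappa=d^{o(1)}$. We also put
$$b=\Gamma^7,\qquad P=\Gamma^{21},\qquad p_0=\frac1{d\Gamma^{57}},$$
and let $M=2^{k_0}$ be the least power of two with $M\ge d\Gamma^{10}$. Since $L\le\log_2\Gamma$ and $(2\kappa)^{L^2}\ge d$, a large $C_0$ ensures
$$d\le\Gamma^L,\qquad \max\{(6\kappa^2)^L,\ 32\kappa,\ 16L,\ k_0+1,\ \log(1/p_0)\}\le\Gamma.\tag{4}$$

### 3.2 Matched-Pair Design

A nonzero vector $w$ defines a partition of the arms. Cut the real line at the points $i/P$ with $|i|\le P^2$, and group the arms by the interval containing $w^\top\xi_a/\|w\|$. For $w=0$, use a single cell.

**Algorithm 1: `Cells`$(\pi)$.** Start from $w=0$ and repeat the following $dP^2$ times.

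1. Draw $a\sim\pi$. Draw $a'$ from $\pi$ conditioned on the current cell of $a$.
2. Obtain $Y$ from `Compare`$(a,a')$ and set $w\leftarrow w+Y(\xi_a-\xi_{a'})$.

Return the partition used in a uniformly random repetition.

**Lemma 2 (Small variance within cells).** The output has at most $2P^2+2$ cells $S$, and
$$\mathbb E\sum_S\pi(S)\,\mathrm{Var}_\pi(v\mid S)\le3\kappa/P\le\Gamma^{-20}.$$

**Discussion of Lemma 2.** Most arms are close to the mean of their cell. The lemma does not identify the exceptions, and the best arm could be one of them. The proof is in Appendix B.

### 3.3 Random-Threshold Design and Certification

The next routine estimates $H$ at a random threshold. At each level it measures fewer arms, more precisely. Put $\gamma_l=b^{-l}$ and $\omega_l=b^l/m$.

**Algorithm 2: `Probe`$(\pi,m)$.** Let $U_0$ be a list of $m$ independent draws from $\pi$. Set $\hat H=0$, and take $o_0$ as the first *anchor*. For $l=0,\dots,L-1$, as long as $U_l$ is nonempty:

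1. Call `Measure`$(U_l\cup\{o_l\},\gamma_{l+1},p_0)$.
2. Draw $\tau_l$ uniformly from $\hat g_{o_l}\pm6\kappa^2\gamma_l$.
3. If some $j\in U_l$ has $|\hat g_j-\tau_l|\le2\kappa\gamma_{l+1}$, make one such entry the anchor $o_{l+1}$, and put $U_l'=\{j\in U_l:|\hat g_j-\tau_l|\le21\kappa^3\gamma_{l+1}\}$. Otherwise put $U_l'=\emptyset$.
4. Add $\omega_l\xi_j$ to $\hat H$ for every $j\in U_l\setminus U'_l$ with $\hat g_j>\tau_l$.
5. Form $U_{l+1}$ by keeping each entry of $U'_l$ independently with probability $1/b$.

Return $\hat H$.

We analyse an *ideal* probe, which differs in two ways. Inaccurate measurements are replaced by the exact values $g(v_j)$, and entries left in $U_L$ are classified correctly, as specified in Appendix C. Appendix E bounds the probability that the real and ideal probes differ.

**Lemma 3 (Ideal probe).** There is a random threshold $u$ such that:

(a) $\mathbb P(u\in A)\ge|A|/(2\Gamma)$ for every measurable $A\subset I$;

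(b) $\mathbb E\big(y^\top(\hat H-H(u))\big)^2\le64\Gamma\|y\|^2/m$ for every $y\in\mathbb R^d$;

(c) $\mathbb E\|H(u)\|^2\le\Gamma/b+b^2\,\mathrm{Var}_\pi(v)$;

(d) $\mathbb E|U_l|\le m(4\kappa/b^2)^l$ for $l\le L$.

**Algorithm 3: `Certify`$(\pi)$.** For each $k=0,\dots,k_0$, run `Probe`$(\pi,M/2^k)$ a total of $2^k\Gamma^2$ times, with outputs $\hat H_{k,i}$. Put
$$B_a=\sum_{k=0}^{k_0}2^{-k}\Big(\sum_i(\xi_a^\top\hat H_{k,i})^2\Big)^{1/2}.$$
An arm $a$ in the support of $\pi$ is *certified* if $\|\xi_a\|^2\le\Gamma d$ and $B_a\le1/(2\Gamma)$.

**Lemma 4 (Certification).** With ideal probes:

(a) each arm with $|v_a-\bar v|>1/\Gamma$ is certified with probability $O(1/\Gamma)$;

(b) $\mathbb E\,\pi(\text{uncertified arms})\le25/\Gamma+8\Gamma^9\sqrt{\mathrm{Var}_\pi(v)}$.

**Discussion of Lemma 4.** Part (a) holds for each arm separately, however small its probability under $\pi$. The Cauchy–Schwarz bound $|v_a-\bar v|\le\|\xi_a\|\sqrt{\mathrm{Var}_\pi(v)}$ loses a factor of order $\sqrt d$. Lemma 4 loses only a power of $\Gamma$. The proof is in Appendix D.

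## 4 Uniform Estimation Error under Unknown Links

**Algorithm 4: `Estimate`$(\mathcal A,\delta)$.** Perform $n=\lceil4\log(3K/\delta)\rceil$ passes of the following form.

1. Let $\pi(a)\propto2^{-N(a)}$, where $N(a)$ counts the *proxies* that $a$ has received so far.
2. Run `Cells`$(\pi)$, and then run `Certify`$(\pi(\cdot\mid S))$ in each cell $S$.
3. In each cell, draw $y_S\sim\pi(\cdot\mid S)$. If $y_S$ is certified, it becomes a proxy of every certified arm of $S$.

A pass that would cost more than $d\Psi$ units is abandoned and gives no proxies.

Finally, list the proxies with one entry for each pass and cell, and measure them in a single call with $\gamma=1/16$ and $p=2^{-16}$. Let $\hat g_a$ be a median of the measurements of the proxies of $a$, or $0$ if it has none.

**Theorem 5 (Estimation without smoothness).** For $\delta\le1/2$, Algorithm 4 uses $O(\Psi\sigma^2dR^{-2}\log(K/\delta))$ rounds. It returns an accurate table with probability at least $1-\delta$.

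**Discussion of Theorem 5.** Up to the factor $\Psi$, this is the sample size that the G-optimal design needs for accuracy $R/8$ in a linear model. The proof is in Appendix E.

For smooth links and a small range $R$, the factor $\Psi$ is unnecessary.

**Proposition 6 (Estimation at small scales).** Suppose that $\beta\sqrt d\,R\le1/4$ and $\delta\le1/2$. Then $O(\sigma^2dR^{-2}\log(K/\delta))$ rounds suffice to obtain an accurate table with probability at least $1-\delta$.

The estimator and the proof are in Appendix F.

## 5 Main Algorithm and Its Regret, PAC and BAI Guarantees

### 5.1 Proposed Algorithm

**Algorithm 5: Elimination under adversarial links.** Start from $\mathcal A_0=[K]$. In phase $\ell=0,1,\dots$, put $R_\ell=2^{1-\ell}$ and $\delta_\ell=\delta/((\ell+1)(\ell+2))$.

1. If $|\mathcal A_\ell|=1$, declare this arm the best and play it from now on.
2. Compute a table on $\mathcal A_\ell$ with $R=R_\ell$ and confidence $\delta_\ell$. Use Proposition 6 if $\beta\sqrt d\,R_\ell\le1/4$, and Algorithm 4 otherwise.
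3. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat g_a\ge\max_{a'\in\mathcal A_\ell}\hat g_{a'}-1/4\}$.

Let $\delta\le1/2$, and put $\lambda(\varepsilon)=\log\big(K\log_2(4/\varepsilon)/\delta\big)$ for $0<\varepsilon\le2$. Under Assumption 1, Theorems 7–9 hold together on one event of probability at least $1-\delta$. They are proved in Appendix G.

### 5.2 Regret Analysis

**Theorem 7 (Regret bound).** For all $T\ge1$, with $\lambda=\lambda(1/T)$,
$$\mathrm{Reg}(T)\lesssim\sigma\sqrt{dT\lambda}+\min\Big\{\sigma\sqrt{\Psi\,dT\lambda},\ \ \sigma^2\Psi\beta\,d^{3/2}\lambda\Big\}.$$

**Discussion of Theorem 7.** For additive shifts we have $\beta=0$, and the bound implies (1) with a smaller logarithmic overhead. For smooth links, the leading term is unchanged and does not involve $\kappa$. For $\beta=\infty$, the loss is the factor $\sqrt\Psi$. The exponent $1/2$ of $d$ is optimal, because $d$ unstructured arms already force regret $\Omega(\sqrt{dT})$ (Lattimore and Szepesvári, 2020, Theorem 15.2).

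**Theorem 8 (Gap-dependent regret bound).** If $\Delta_\star>0$, then for all $T$,
$$\mathrm{Reg}(T)\lesssim\sigma^2d\,\lambda(\Delta_\star/2)\Big(\frac1{\Delta_\star}+\Psi\min\Big\{\frac1{\Delta_\star},\ \beta\sqrt d\Big\}\Big).$$

### 5.3 PAC and BAI Properties

**Theorem 9 (PAC and BAI).** For each $\varepsilon\in(0,2]$, every arm played after round $\tau(\varepsilon)$ has gap at most $\varepsilon$, where
$$\tau(\varepsilon)\lesssim\sigma^2d\,\lambda(\varepsilon)\Big(\frac1{\varepsilon^2}+\Psi\min\Big\{\frac1{\varepsilon^2},\ \beta^2d\Big\}\Big).$$
If $\Delta_\star>0$, the algorithm declares $a^\star$ by round $\tau(\Delta_\star/2)$.

**Discussion of Theorems 8 and 9.** For smooth links, the leading terms have the orders $d\log K/\Delta_\star$, $d\log K/\varepsilon^2$ and $d\log K/\Delta_\star^2$ that Kim, Kim and Oh (2025) obtain for additive shifts.

### 5.4 A $K$-Independent Bound

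**Theorem 10.** Replace steps 2 and 3 of Algorithm 5 by the procedure of Appendix H. Then, even for $\beta=\infty$, with probability at least $1-\delta$ and for all $T$,
$$\mathrm{Reg}(T)\lesssim\sigma\kappa^3\,d\log(2\kappa d)\sqrt{T\log\big(\log_2(4T)/\delta\big)}.$$

**Discussion of Theorem 10.** For constant $\kappa$ and $\sigma$, this is optimal up to logarithms. Linear bandits on the hypercube force regret $\Omega(d\sqrt T)$ when $T\ge d^2$ (Lattimore and Szepesvári, 2020, Theorem 24.1).

## 6 High-level Proof Sketch

The core is Theorem 5. In `Cells`, a comparison increases the expected correlation of $w$ with $\vartheta$ by at least $(v_a-v_{a'})^2$, whatever the link. It barely increases $\|w\|$, because the pair is nearly tied under $w$. Hence the compared pairs must be close on average.

In `Probe`, each level multiplies the cost per entry by $b^2$ and divides the expected number of entries by about $b^2$. The reweighting keeps the variance of the same order. The adversary can steer the threshold by a factor $O(\kappa^2)$ at each level. Balancing this loss against $b$ determines $L$.

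`Certify` bounds the integral in (3). It uses a few precise probes for the typical values of the integrand, and many coarse probes for its rare large values. Boosting then gives most passes a correct proxy for every arm. This last step is the only place where $\log K$ enters.

## 7 Conclusion

The guarantees of experimental design for semiparametric bandits extend from additive shifts to adversarial increasing links. Two questions remain. First, for nonsmooth links our overhead $\Psi$ is subpolynomial in $d$, and we have not shown that it can be made polylogarithmic. The exponents in its definition are large and unoptimized, so Algorithm 4 is not a practical method. Second, our algorithms need bounds on $\kappa$ and $\beta$, and it would be useful to adapt to them.

# Appendix

## A Proof of Lemma 1

**Clipped means.** Let $X_t$ be adapted, with $\mathbb E[X_t^2\mid\mathcal H_{t-1}]\le V$. Let $[X_t]$ denote $X_t$ clipped to $[-B,B]$, where $B=2V/\epsilon$. Then
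$$\mathbb P\Big(\frac1N\sum_{t=1}^N\big([X_t]-\mathbb E[X_t\mid\mathcal H_{t-1}]\big)>\epsilon\Big)\le e^{-N\epsilon^2/(14V)}.\tag{5}$$
Indeed, clipping changes each conditional mean by at most $V/B=\epsilon/2$. For a martingale with increments at most $2B$ and total conditional variance at most $NV$, Freedman's (1975) inequality bounds the probability of exceeding $x$ by $\exp\big(-x^2/(2NV+4Bx/3)\big)$. Take $x=N\epsilon/2$.

**Part (a).** For $N=\lceil4\sigma^2/R^2\rceil$ rounds, draw a fair sign $\zeta_t$. Play $a$ if $\zeta_t=1$, and $a'$ otherwise. Return $Y=\frac1N\sum_t2\zeta_tr_t/R$.

Each summand has conditional mean $s_t(v_a-v_{a'})$ with $s_t\in[1,\kappa]$. The martingale part of $Y$ has variance at most $4\sigma^2/(NR^2)\le1$. Hence $\mathbb EY^2\le(\kappa+1)^2\le4\kappa^2$.

**Part (b).** Let $s=|U|$ and $N=\lceil14s\sigma^2(\gamma R)^{-2}\log(2/p)\rceil$. In each of $N$ rounds, play a uniformly random entry $j_t$. With clipping level $2s\sigma^2/(\gamma R)$, put
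$$\hat g_j=\frac1{NR}\sum_t\mathbf 1\{j_t=j\}[sr_t],\qquad g(v)=\frac1{NR}\sum_tf_t(Rv).$$
The function $g$ is a link.

Fix $k$ entries and a sign $c_j$ for each, and put $c_j=0$ for all other entries. Apply (5) to $X_t=c_{j_t}sr_t$, with $V=ks\sigma^2$ and $\epsilon=k\gamma R$. The clipping level $2V/\epsilon$ is the one used above. Therefore
$$\mathbb P\Big(\sum_jc_j(\hat g_j-g(v_j))>k\gamma\Big)\le(p/2)^k.$$
If all $k$ entries are inaccurate, this event occurs for one of the $2^k$ choices of signs. ∎

## B Proof of Lemma 2

Let $n=dP^2$. Let $w_i$ be the vector after $i$ repetitions, and let $z_i=\xi_a-\xi_{a'}$ for the $i$-th pair.

Given the past, both arms have law $\pi$, and they are independent given their cell. Hence $\mathbb E\|z_i\|^2\le2d$. Moreover, $\mathbb E(\vartheta^\top z_i)^2$ is twice the expected within-cell variance of $v$ at repetition $i$.

The variable $\zeta=w^\top\xi/\|w\|$ satisfies $\mathbb E_\pi\zeta^2\le1$. Treating the bounded intervals and the two tails separately gives
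$$\mathbb E\big[|w_{i-1}^\top z_i|\;\big|\;w_{i-1}\big]\le\|w_{i-1}\|\Big(\frac1P+2\,\mathbb E_\pi\big[|\zeta|\mathbf 1\{|\zeta|\ge P\}\big]\Big)\le\frac{3\|w_{i-1}\|}P.$$

Put $W^2=\max_{i\le n}\mathbb E\|w_i\|^2$. Expand $\|w_i\|^2$ and apply Lemma 1(a) conditionally on the pair. This yields
$$W^2\le n\big(6\kappa W/P+8\kappa^2d\big),$$
so $W\le6\kappa n/P+\sqrt8\,\kappa\sqrt{dn}\le9\kappa n/P$.

On the other hand, $\|\vartheta\|^2=\mathrm{Var}_\pi(v)\le1/4$. Since $s\ge1$ in Lemma 1(a),
$$\sum_{i\le n}\mathbb E(\vartheta^\top z_i)^2\le\mathbb E\,\vartheta^\top w_n\le W/2.$$
Dividing by $2n$ gives the bound $9\kappa/(4P)\le3\kappa/P$. ∎

## C Proof of Lemma 3

**Step 0: The threshold.** Let $g_l$ be the link of the measurement at level $l$. Put $u_0=v_{o_0}$ and $u_{l+1}=g_l^{-1}(\tau_l)$. Let $l^*\in[1,L]$ be the number of executed levels, and draw $u$ uniformly from $u_{l^*}\pm\gamma_{l^*}$. These variables are used only in the analysis.

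Lists that are never formed are taken to be empty. The ideal output includes the extra term $\omega_L\sum_{j\in U_L}\xi_j\mathbf 1\{v_j>u\}$.

**Step 1: All classifications agree with $u$.** Whenever level $l$ is executed,
$$|v_{o_l}-u_l|\le3\kappa\gamma_l.\tag{6}$$
This is trivial for $l=0$. For $l\ge1$, the choice of the anchor gives $|g_{l-1}(v_{o_l})-\tau_{l-1}|\le(2\kappa+1)\gamma_l$, and the inverse of a link is 1-Lipschitz.

Similarly, $|u_{l+1}-v_{o_l}|\le6\kappa^2\gamma_l+\gamma_{l+1}$. Hence $|u_{l+1}-u_l|\le10\kappa^2\gamma_l$. Summing a geometric series gives
$$|u-u_l|\le20\kappa^2\gamma_l\qquad(l\le l^*).\tag{7}$$

Now let $j\in U_l\setminus U_l'$. Then $v_j-u_{l+1}$ has the same sign as $\hat g_j-\tau_l$. There are two cases.

- If a new anchor was found, then $|v_j-u_{l+1}|>(21\kappa^3-1)\gamma_{l+1}/\kappa\ge20\kappa^2\gamma_{l+1}$.
- Otherwise, $l^*=l+1$ and $|v_j-u_{l+1}|>(2\kappa-1)\gamma_{l+1}/\kappa\ge\gamma_{l+1}$.

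In both cases $|v_j-u_{l+1}|>|u-u_{l+1}|$. Therefore
$$\hat g_j>\tau_l\iff v_j>u.\tag{8}$$

**Step 2: Proof of (a).** By (6), every $x\in u_l\pm2\gamma_l$ satisfies
$$|g_l(x)-\hat g_{o_l}|\le\kappa(2+3\kappa)\gamma_l+\gamma_{l+1}\le6\kappa^2\gamma_l.$$
The variable $\tau_l$ is drawn after $g_l$ is determined, and $g_l$ has slopes at least 1. So $u_{l+1}$ has conditional density at least $1/(12\kappa^2\gamma_l)$ on $u_l\pm2\gamma_l$.

Put $\phi_l=|A\cap(u_l\pm\gamma_l)|/(2\gamma_l)$. Conditionally on the start of an executed level $l$,
$$\mathbb E\phi_{l+1}=\frac1{2\gamma_{l+1}}\int_A\mathbb P(|u_{l+1}-x|\le\gamma_{l+1})\,dx\ge\frac{|A\cap(u_l\pm\gamma_l)|}{12\kappa^2\gamma_l}=\frac{\phi_l}{6\kappa^2}.$$
Thus $(6\kappa^2)^l\phi_l$, stopped at $l^*$, is a submartingale. Since $\phi_0=|A|/2$, we obtain from (4)
$$\mathbb P(u\in A)=\mathbb E\phi_{l^*}\ge(6\kappa^2)^{-L}\phi_0\ge|A|/(2\Gamma).$$

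**Step 3: Proof of (d).** Given the measurement at level $l$, each entry enters $U'_l$ with probability at most
$$\frac{42\kappa^3\gamma_{l+1}}{12\kappa^2\gamma_l}\le\frac{4\kappa}b.\tag{9}$$
It is then kept with probability $1/b$. This proves (d).

**Step 4: Proof of (b).** Let $\chi_j$ indicate that entry $j$ is kept at level $l$. Define
$$E_0(x)=\frac1m\sum_{j\in U_0}\xi_j\mathbf 1\{v_j>x\}-H(x),\qquad E_{l+1}(x)=\omega_l\sum_{j\in U_l'}(b\chi_j-1)\xi_j\mathbf 1\{v_j>x\}.$$
By (8), the contributions of the levels telescope, and
$$\hat H-H(u)=\sum_{l=0}^LE_l(u).$$
Since $u$ depends on the lists, we bound each term uniformly in $x$.

Put $q_l=\omega_l^2\,\mathbb E\sum_{j\in U_l}(y^\top\xi_j)^2$. Then $q_0\le\|y\|^2/m$. By (9),
$$q_{l+1}=b\,\omega_l^2\,\mathbb E\sum_{j\in U'_l}(y^\top\xi_j)^2\le4\kappa q_l.$$

Condition on $U'_l$, and sort its entries by decreasing $v_j$. Every value of $y^\top E_{l+1}(x)$ is then a partial sum of the same independent centered variables. Since $\mathrm{Var}(b\chi_j)\le b$, Doob's $L^2$ inequality gives
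$$\mathbb E\sup_x(y^\top E_{l+1}(x))^2\le4q_{l+1}.$$
Symmetrization followed by the same argument gives $\mathbb E\sup_x(y^\top E_0(x))^2\le16q_0$.

By Minkowski's inequality, the $L^2$ norm of $y^\top(\hat H-H(u))$ is at most
$$4\sqrt{q_0}\sum_{l=0}^L(4\kappa)^{l/2}\le8(4\kappa)^{L/2}\|y\|/\sqrt m.$$
Now use $(4\kappa)^L\le\Gamma$.

**Step 5: Proof of (c).** For a unit vector $y$, we have $y^\top H(x)=\mathrm{Cov}_\pi(y^\top\xi,\mathbf 1\{v>x\})$. Hence
$$\|H(x)\|^2\le\mathrm{Var}_\pi(\mathbf 1\{v>x\})\le1.\tag{10}$$
If $|x-\bar v|>1/b$, Chebyshev's inequality bounds the middle term by $b^2\,\mathrm{Var}_\pi(v)$.

The variable $u_1$ has density at most $\kappa/(12\kappa^2)$. By (7),
$$\mathbb P(|u-\bar v|\le1/b)\le\mathbb P(|u_1-\bar v|\le21\kappa^2/b)\le4\kappa/b\le\Gamma/b.$$
Adding the two cases proves (c). ∎

## D Proof of Lemma 4

Let $u_{k,i}$ be the threshold of probe $(k,i)$.

**Part (a).** We may assume that $\|\xi_a\|^2\le\Gamma d$. Put $h(x)=|\xi_a^\top H(x)|$ for $x\in I$. This is a step function, and $h\le\sqrt{\Gamma d}$ by (10).

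Let $h^*$ be its left-continuous nonincreasing rearrangement on $(0,2]$, so that $|\{h\ge h^*(q)\}|\ge q$. By (3),
$$|v_a-\bar v|\le\int_0^2h^*\le\sum_{k=0}^{k_0}2^{-k}h^*(2^{-k})+\frac{\sqrt{\Gamma d}}M.\tag{11}$$
The last term is at most $\Gamma^{-2}$.

Apply Lemma 3(a) successively to the $2^k\Gamma^2$ probes of group $k$. The probability that none of them has $h(u_{k,i})\ge h^*(2^{-k})$ is at most $e^{-\Gamma/2}$. Outside an event of probability $\Gamma e^{-\Gamma/2}$, we therefore have, for every $k$,
$$h^*(2^{-k})\le\Big(\sum_ih(u_{k,i})^2\Big)^{1/2}.$$
Then (11) and the triangle inequality give $|v_a-\bar v|\le B_a+Z+\Gamma^{-2}$, where
$$Z=\sum_k2^{-k}\Big(\sum_i\big(\xi_a^\top(\hat H_{k,i}-H(u_{k,i}))\big)^2\Big)^{1/2}.$$

By Lemma 3(b),
$$\mathbb EZ\le\sum_k2^{-k}\Big(2^k\Gamma^2\cdot\frac{64\Gamma\cdot\Gamma d}{M/2^k}\Big)^{1/2}\le8(k_0+1)\Gamma^{-3}\le8\Gamma^{-2}.$$
If $a$ is certified and $|v_a-\bar v|>1/\Gamma$, then $Z>1/(4\Gamma)$ outside the exceptional event. So the probability of certification is at most $32/\Gamma+\Gamma e^{-\Gamma/2}=O(1/\Gamma)$.

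**Part (b).** Put $s^2=\mathrm{Var}_\pi(v)$. Summing Lemma 3(b) over an orthonormal basis and using Lemma 3(c), we get
$$\big(\mathbb E\|\hat H_{k,i}\|^2\big)^{1/2}\le\Gamma^{-3}+\Gamma^7s+8\sqrt{\Gamma d\,2^k/M}.$$
Jensen's inequality and $\mathbb E_\pi\xi\xi^\top\preceq I$ now give
$$\mathbb E\sum_a\pi(a)B_a\le\sum_k2^{-k/2}\,\Gamma\Big(\Gamma^{-3}+\Gamma^7s+8\sqrt{\Gamma d\,2^k/M}\Big)\le12\Gamma^{-2}+4\Gamma^8s.$$
By Markov's inequality, the arms with $B_a>1/(2\Gamma)$ have expected mass at most $24/\Gamma+8\Gamma^9s$. The arms with $\|\xi_a\|^2>\Gamma d$ have mass at most $1/\Gamma$. ∎

## E Proof of Theorem 5

Call a proxy $y$ of $a$ *bad* if $|v_y-v_a|>2/\Gamma$.

**Step 1: An ideal pass.** Consider a pass that uses ideal probes and is never abandoned. If $a\in S$ receives a bad proxy, then $a$ or $y_S$ is certified while lying more than $1/\Gamma$ from the mean of $S$. The arm $y_S$ is drawn independently of the certification. By Lemma 4(a), this has probability $O(1/\Gamma)$.

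By Lemma 4(b), Lemma 2 and Jensen's inequality, the uncertified arms have expected $\pi$-mass at most $33/\Gamma$. The cells whose $y_S$ is uncertified have the same expected mass. So the arms without a proxy have expected mass at most $66/\Gamma$.

**Step 2: A real pass.** Couple the real and ideal passes until they first differ. After that time, continue the ideal pass in any environment satisfying Assumption 1.

There are at most $4\Gamma^{42}$ cells. The initial lists of all probes therefore have total length at most
$$4\Gamma^{42}(k_0+1)\Gamma^2M\le8d\Gamma^{55}.$$
The two passes can differ for three reasons.

- *A measurement is inaccurate.* At most $2L\cdot8d\Gamma^{55}\le d\Gamma^{56}$ entries are measured, including anchors. By the choice of $p_0$, the probability is at most $1/\Gamma$.
- *Some list $U_L$ is nonempty.* By Lemma 3(d), (4) and $L\ge5$, the probability is at most $8d\Gamma^{55}\Gamma^{-13L}\le8\Gamma^{-5}$.
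- *The pass is abandoned.* By Lemmas 1(b) and 3(d), an ideal probe has expected cost
$$O\Big(\sum_{l<L}m(4\kappa/b^2)^l\,b^{2l+2}\log(1/p_0)\Big)=O(m\Gamma^{16}).$$
`Cells` costs $O(d\Gamma^{42})$. The ideal pass thus has expected cost $O(d\Gamma^{71})$, and it exceeds $d\Psi$ with probability $O(1/\Gamma)$.

All the hidden constants are independent of $C_0$. For large $C_0$, each real pass therefore satisfies, conditionally on the past,
$$\mathbb P(a\text{ receives a bad proxy})\le2^{-16}\ \text{ for every }a,\qquad \mathbb E\,\pi(\text{no proxy})\le2^{-16}.\tag{12}$$

**Step 3: Boosting.** By (12), each pass multiplies the conditional expectation of $\sum_a2^{-N(a)}$ by at most $0.51$. Markov's inequality gives, after $n$ passes,
$$\mathbb P\big(N(a)\le n/2\text{ for some }a\big)\le K(0.51)^n2^{n/2}\le K(3/4)^n.$$

Fix an arm $a$. By (12) and a union bound over sets of passes, it receives at least $n/8$ bad proxies with probability at most $2^n2^{-16n/8}=2^{-n}$. By Lemma 1(b), the same bound holds for the event that at least $n/8$ of its proxies are inaccurate in the final call.

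Hence, outside an event of probability $3K(3/4)^n\le\delta$, a strict majority of the proxies of every arm are neither bad nor inaccurate. Let $g$ be the link of the final call. The measurement of each such proxy is within $2\kappa/\Gamma+1/16\le1/8$ of $g(v_a)$. So the median is as well.

The passes cost at most $nd\Psi$ units, and the final call costs $O(n\Gamma^{42})$ units. ∎

## F Proof of Proposition 6

Fix $o\in\mathcal A$. The design theorem of Kim, Kim and Oh (2025) provides a design $\pi$ on $\mathcal A$ such that every $x_a-x_o$ lies in the range of $\Sigma$ and
$$(x_a-x_o)^\top\Sigma^+(x_a-x_o)\le4d.$$
Put $w_a(j)=(x_a-x_o)^\top\Sigma^+(x_j-\bar x)$. Then
$$\mathbb E_\pi w_a=0,\qquad\mathbb E_\pi w_a^2\le4d,\qquad\mathbb E_\pi[w_a(j)x_j]=x_a-x_o.$$

Let $c$ be the midpoint of the values $x_j^\top\theta^\star$ over $j\in\mathcal A$, and let $s_t=f_t'(c)\in[1,\kappa]$. On $c\pm R/2$, the function $f_t$ differs from its tangent at $c$ by at most $\beta R^2/8$. When $a_t\sim\pi$, it follows that
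$$\big|\mathbb E[w_a(a_t)r_t\mid\mathcal H_{t-1}]-s_t(x_a-x_o)^\top\theta^\star\big|\le2\sqrt d\,\beta R^2/8\le R/16.$$

Sample from $\pi$ for $N=\lceil14V\epsilon^{-2}\log(2K/\delta)\rceil$ rounds, where $V=4d\sigma^2$ and $\epsilon=R/16$. With clipping level $2V/\epsilon$, set
$$\hat g_a=\frac1{NR}\sum_t[w_a(a_t)r_t].$$
Apply (5) with both signs and take a union bound over the arms. With probability at least $1-\delta$, the table is accurate for the link $g(v)=\big(\frac1N\sum_ts_t\big)(v-v_o)$. ∎

## G Proofs for Section 5

**Good event.** Consider the property
$$a^\star\in\mathcal A_\ell\quad\text{and}\quad\Delta_a\le R_\ell\ \text{ for all }a\in\mathcal A_\ell.\tag{13}$$
It holds for $\ell=0$. Suppose that it holds in phase $\ell$ and that the table is accurate.

Since $g$ is increasing, $\hat g_{a^\star}\ge\hat g_a-1/4$ for every $a$. So $a^\star$ survives. Every survivor satisfies
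$$v_{a^\star}-v_a\le g(v_{a^\star})-g(v_a)\le1/2.$$
Thus (13) holds in phase $\ell+1$. Since $\sum_\ell\delta_\ell=\delta$, it holds in all phases with probability at least $1-\delta$. We work on this event.

**Lengths of the phases.** Let $n_\ell$ be the number of rounds used for estimation in phase $\ell$. If $R_\ell>\varepsilon$, then $\ell+1<\log_2(4/\varepsilon)$, so $\log(K/\delta_\ell)\lesssim\lambda(\varepsilon)$. Therefore
$$n_\ell\lesssim\sigma^2d\,\lambda(\varepsilon)R_\ell^{-2}\big(1+\Psi\,\mathbf 1\{R_\ell^{-1}<4\beta\sqrt d\}\big).$$

**Proof of Theorem 9.** Sum this bound over the phases with $R_\ell>\varepsilon$. By (13), all later arms have gap at most $\varepsilon$. For $\varepsilon=\Delta_\star/2$, only $a^\star$ remains. ∎

**Proof of Theorem 8.** By (13), the estimation rounds of the phases with $R_\ell>\varepsilon$ have total regret at most
$$\sum_{\ell:R_\ell>\varepsilon}n_\ell R_\ell\lesssim\sigma^2d\,\lambda(\varepsilon)\Big(\frac1\varepsilon+\Psi\min\Big\{\frac1\varepsilon,\ \beta\sqrt d\Big\}\Big).\tag{14}$$
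For $\varepsilon=\Delta_\star/2$, the other rounds have no regret. ∎

**Proof of Theorem 7.** The regret is at most $\varepsilon T$ plus the sum in (14). Take $\varepsilon=\sigma\sqrt{\Psi d\lambda/T}$ for the first term of the minimum, and $\varepsilon=\sigma\sqrt{d\lambda/T}$ for the second. Both choices are at least $1/T$, so $\lambda(\varepsilon)\le\lambda$. If the chosen $\varepsilon$ exceeds 2, use $\mathrm{Reg}(T)\le2T\le\varepsilon T$ instead. ∎

## H Proof of Theorem 10

We construct an accurate table at a cost independent of $K$.

**Step 1: The design.** Work in the span of $\mathcal Z=\{x_a-x_{a'}:a,a'\in\mathcal A\}$. In this appendix, $\vartheta$ denotes the projection of $\theta^\star/R$ onto that span.

The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $q$ on $\mathcal Z$ such that $V_0=d\sum_zq(z)zz^\top$ satisfies $\|z\|_{V_0^{-1}}\le1$ for all $z\in\mathcal Z$. Since $|\vartheta^\top z|\le1$ on $\mathcal Z$, we also have $\|\vartheta\|_{V_0}^2\le d$.

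Put $D=d\log(2\kappa d)$ and $\eta=1/(C_1\kappa^4D)$, where $C_1$ is a large absolute constant. Start from $V=V_0$ and $w=0$. While some $z\in\mathcal Z$ satisfies
$$|z^\top V^{-1}w|\le\eta<\|z\|^2_{V^{-1}},$$
apply `Compare` to its pair, and update $V\leftarrow V+zz^\top$ and $w\leftarrow w+Yz$.

**Step 2: Termination.** After $n$ updates, the determinant identity for rank-one updates gives
$$n\eta\le\sum_{i\le n}\|z_i\|^2_{V_{i-1}^{-1}}\le2\log\frac{\det V_n}{\det V_0}\le2d\log(1+n/d).$$
Since $\log(1+x)\le\sqrt x$, we get $n/d\le4/\eta^2$. The sum is therefore at most
$$D':=2d\log(1+4/\eta^2)\lesssim D\log C_1.$$
So the loop stops after at most $D'/\eta=O(\kappa^4D^2)$ updates.

**Step 3: Norm bounds.** By Lemma 1(a), an update increases $\|w\|^2_{V^{-1}}$ in conditional expectation by at most
$$2\kappa\eta+4\kappa^2\|z\|^2_{V^{-1}}\le6\kappa^2\|z\|^2_{V^{-1}}.$$
At termination, $\mathbb E\|w\|^2_{V^{-1}}\le6\kappa^2D'$. The same lemma gives
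$$\mathbb E\|\vartheta\|_V^2\le d+\mathbb E\,\vartheta^\top w\le d+\tfrac12\mathbb E\|\vartheta\|_V^2+\tfrac12\mathbb E\|w\|^2_{V^{-1}}.$$
Hence $\mathbb E\|\vartheta\|_V^2\le8\kappa^2D'$. By Markov's inequality, with probability at least $15/16$,
$$\|\vartheta\|_V^2+\|w\|_{V^{-1}}^2\le224\kappa^2D'.\tag{15}$$
If the observable term $\|w\|_{V^{-1}}^2$ exceeds this bound, return the zero table.

**Step 4: The table.** Group the arms by $\lfloor(x_a-x_o)^\top V^{-1}w/\eta\rfloor$, for a fixed $o\in\mathcal A$. The number of groups is
$$G\le2+\|w\|_{V^{-1}}/\eta=O(\kappa^5D^{3/2}).$$
Because the loop has stopped, the difference $z$ of two arms in one group has $\|z\|^2_{V^{-1}}\le\eta$. On the event (15), for large $C_1$,
$$|\vartheta^\top z|\le\sqrt{224\kappa^2D'\eta}\le1/(16\kappa).$$

Measure one arm from each group with $\gamma=1/16$ and $p=1/(16G)$, and assign its value to the whole group. The resulting table is accurate with probability at least $7/8$. The total cost is $O(\kappa^6D^2)$ units.

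**Step 5: Elimination.** In phase $\ell$, repeat this construction $k$ times, where $k$ is the least odd integer with $k\ge2\log_2(1/\delta_\ell)$. Keep the arms that pass step 3 of Algorithm 5 for a majority of the tables. If no arm does, keep all of them.

A majority of the tables are accurate except with probability at most $2^k8^{-k/2}\le\delta_\ell$. In that case (13) is preserved. The proof of Theorem 7 now applies with
$$n_\ell\lesssim\sigma^2\kappa^6D^2R_\ell^{-2}\log(1/\delta_\ell),$$
and gives the stated bound. ∎
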